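\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Log-Concave Expectation Propagation Can Fail at Every Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Expectation propagation (EP) has long been conjectured to converge when the prior is Gaussian and the likelihood is log-concave. When it oscillates, the standard remedy is to damp its updates. We prove that the conjecture is false however strongly the updates are damped. We construct a single Bayesian support vector regression problem on which EP has a fixed point but, from the standard initialisation, never approaches one. Parallel EP fails on it for every sequence of step sizes in $(0,1]$, so no line search over the damping factor can help. Sequential EP fails for every constant damping factor, and in every update order for all sufficiently small steps. The construction rests on the fact that, at low temperature, EP assigns to an observation a precision equal to the square of its support vector dual variable.
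\end{abstract}

\section{Introduction}\label{introduction}

Expectation propagation (EP) \cite{Minka,OW00} is an algorithm that fits a Gaussian measure to a posterior by matching moments one likelihood factor at a time. In Gaussian process models and Bayesian generalised linear models, the posterior has the following form:
\begin{equation}\label{posterior}
p(w)\propto\exp\Big(-\frac12\|w\|^2-C\sum_{i=1}^n l(y_i,\langle w,x_i\rangle)\Big)
\end{equation}
where $w,x_i\in\mathbb{R}^d$, $y_i\in\mathbb{R}$ and $C>0$. The likelihood is log-concave when $l$ is convex in its second argument. We work with the loss of support vector regression (SVR):
\begin{equation}\label{loss}
l(y,f):=(|y-f|-\varepsilon)_+,\qquad (a)_+:=\max(a,0)
\end{equation}

Rasmussen and Williams \cite[Section 3.6]{RW} record a conjecture of Csat\'o that EP converges whenever the likelihood is log-concave. Neither the sequential nor the parallel algorithm came with a convergence proof \cite{SN}, and the provably convergent methods of \cite{HZ,OW05,SN} replace them with double loops. Practitioners usually keep the single loop and damp it, moving each factor only part of the way to its new value \cite{ML,Vehtari}. Convergence difficulties are well documented for likelihoods that are not log-concave \cite{JVV}. The closest earlier work is that of Dehaene and Barthelm\'e \cite{DB18}. They show that parallel EP tends to Newton's method in the large-data limit, and that it can therefore diverge from a poor initialisation.

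This puts the undamped iteration in doubt, but it leaves the practical form of the conjecture open. On a smooth strongly convex function, Newton's method is repaired by short steps or by a line search. One would thus expect every log-concave model to admit some damping factor, or at least some sequence of damping factors, for which EP converges. If that were so, an oscillating run would only ever indicate a badly tuned step size.

We show that this expectation is wrong. A related result of Silajev \cite{Silajev} is that the dual of SVR is a penalised Kullback--Leibler divergence between two Gaussian measures, and that kernel ridge regression minimises the same divergence with a quadratic penalty. Every EP iterate is a weighted ridge regression, and every EP update restores the true loss at one observation. At low temperature the minimiser of the dual for that observation determines the whole update, including the precision. This reduces EP to an explicit dynamical system, in which we build an oscillator that is not driven by long steps. The appearance of support vector machines as a limit of the EP fixed point equations goes back to Opper and Winther \cite{OW00}; here we need the limit of the dynamics.

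Section~\ref{preliminaries} defines damped EP and solves the one-point dual. Section~\ref{theory} constructs the model, derives its low-temperature updates, and treats parallel sweeps, small steps and constant steps in turn. These are combined in Theorem~\ref{thm:main}, our main result. Section~\ref{conclusion} summarises the results and their limits, and Section~\ref{appendix} holds the remaining proofs.

\section{Preliminaries}\label{preliminaries}

\subsection{Damped Expectation Propagation}\label{ep-section}

EP replaces the $i$-th likelihood factor in (\ref{posterior}) by a \emph{site} $\exp(\nu_if-\tau_if^2/2)$, where $f=\langle w,x_i\rangle$. A \emph{configuration} is a list of all the site parameters, and $q$ denotes the Gaussian measure proportional to the prior times the sites. The \emph{cavity} $N(c,\sigma^2)$ of site $i$ is the law of $f$ after that site is deleted from $q$. Multiplying the cavity by the true factor and normalising gives the \emph{tilted} law, with mean $\hat m$ and variance $\hat\sigma^2$. The \emph{target} of the site and its update with step size $\delta\in(0,1]$ are:
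\begin{equation}\label{target}
(\hat\tau_i,\hat\nu_i):=\Big(\frac1{\hat\sigma^2}-\frac1{\sigma^2},\ \frac{\hat m}{\hat\sigma^2}-\frac c{\sigma^2}\Big),\qquad
(\tau_i,\nu_i)\leftarrow(1-\delta)(\tau_i,\nu_i)+\delta(\hat\tau_i,\hat\nu_i)
\end{equation}
A \emph{fixed point} is a configuration in which every site equals its target. A log-concave factor cannot increase the variance of a Gaussian \cite{BL}, so $\hat\tau_i\ge0$. Hence the cavities stay proper, and the targets are continuous functions of the configuration.

A \emph{sweep} partitions the sites into batches and updates the batches one after another. The targets within a batch are computed from the same configuration. The sweep is \emph{parallel} if there is one batch, and \emph{sequential} if each batch is a single site. A \emph{run} starts from $\tau=\nu=0$ and performs sweeps $t=0,1,\ldots$ with step sizes $\delta_t$.

We say that a run \emph{misses} if no limit point of its configurations is a fixed point. A run that misses and has $\sum_t\delta_t=\infty$ does not converge at all. Otherwise some parameter would differ from its target at the limit, and its increments would not be summable.

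We use two immediate invariances. EP commutes with invertible affine changes of $w$ and of each $f$. On a product of independent models, EP runs separately on each of them.

\subsection{The One-Point Dual}

Take one observation with $y=0$ and $\varepsilon=1$, and regard its cavity $N(c,\sigma^2)$ as the prior. With no offset, the divergence form of the SVR dual \cite[Section 3.4]{Silajev} becomes:
\begin{equation}\label{dual}
\min_{|a|\le C}\ D\big[N(-c,\sigma^2)\,\|\,N(\sigma^2a,\sigma^2)\big]+|a|
=\min_{|a|\le C}\ \frac{(\sigma^2a+c)^2}{2\sigma^2}+|a|
\end{equation}
Write the cavity density as a multiple of $e^{-\lambda V}$, where $V$ is quadratic and $\lambda>0$ is an inverse temperature, and set:
\begin{equation}\label{forces}
\alpha^+:=-V'(1),\qquad\alpha^-:=V'(-1)
\end{equation}
At most one of these is positive, since their sum is $-2V''$. For large $C$, the minimiser of (\ref{dual}) is $a=\lambda\big((\alpha^-)_+-(\alpha^+)_+\big)$. Thus $\alpha^\pm>0$ says that the observation is a support vector, with its fitted value on the edge $\pm1$ of the tube. Lemma~\ref{lem:tube} will show that the EP target is then asymptotically centred on that edge, with precision $a^2$.

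\section{Theory}\label{theory}

\subsection{The Model}

Our data set is a product of \emph{blocks}. A block is specified by a positive definite $d\times d$ matrix $Q$ and numbers $H>0$, $r\in(0,1]$ and $s_0\in[-H,H]$. It also has three large parameters $\lambda$, $C$ and $N$. Its latent variable is $u\in\mathbb{R}^d$, we write $v:=u_1+\dots+u_d$, and its prior is proportional to $\exp(-\lambda(\frac12u^\top Qu+s_0v))$. All observations use the loss (\ref{loss}) with $\varepsilon=1$, and they are of two kinds.
\begin{itemize}
\item There are $d$ \emph{tubes}, with factors $\exp(-C\,l(0,u_i))$. They are listed first.
\item There are $N$ \emph{hinges}, with factors $\exp(-C\,l(\rho b_\ell\pm1,\rho v))$, where $\rho:=2H\lambda/(CN)$. The kink $b_\ell$ is the $\ell/N$ quantile of the density $r^{-1}(1-|b|/r)_+$. The plus sign is used for the first $\lfloor N(s_0+H)/(2H)\rfloor$ hinges, and the minus sign for the rest.
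\end{itemize}
An affine change of $u$ makes the prior standard Gaussian, and the resulting shifts are absorbed into the labels. So any product of blocks with a common $C$ is a model (\ref{posterior})--(\ref{loss}).

Within distance $2/\rho$ of its kink, a hinge factor equals $\exp(-\lambda h_\ell(v)/N)$. Here $h_\ell(v):=2H(b_\ell-v)_+$ for the plus sign and $h_\ell(v):=2H(v-b_\ell)_+$ for the minus sign. As $N\to\infty$, the slope $s_0+N^{-1}\sum_\ell h_\ell'$ tends to the derivative of an even convex function $\psi$, for which:
\begin{equation}\label{psi}
\psi''(v)=\frac{2H}r\Big(1-\frac{|v|}r\Big)_+,\qquad
\psi'(v)-v\psi''(v)=H\operatorname{sign}(v)\min\Big(1,\frac{v^2}{r^2}\Big)
\end{equation}
We need two types of block.
\begin{itemize}
\item The \emph{planar block} has $d=2$, $Q=\big(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\big)$, $H=3+\theta$, $r=1$ and $s_0=-H$. Here $\theta\in(0,10^{-9}]$ is a sufficiently small absolute constant.
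\item The \emph{line block} with parameter $p\in(0,1]$ has $d=1$, $Q=p/2$, $H=1$, $r=p/4$ and $s_0=-p$.
\end{itemize}

\subsection{Low-Temperature Updates}

We write the tube sites as functions of $u_i$ and the hinge sites as functions of $v$. The \emph{summary} $z=(s,k,(U_i,D_i)_{i\le d})$ of a configuration is defined by:
\begin{equation}\label{summary}
\tau_i=\lambda^2(U_i+D_i),\quad\nu_i=\lambda^2(U_i-D_i),\quad
k=\frac1\lambda\sum_\ell\tau_\ell,\quad s=s_0-\frac1\lambda\sum_\ell\nu_\ell
\end{equation}
So $U_i$ and $D_i$ are the weights that tube $i$ puts on its upper and lower edges. The summary is an affine function of the configuration, and we denote the summary of the targets by $\hat z$. We have $q\propto e^{-\lambda E}$, where:
\begin{equation}\label{energy}
E(u)=\frac12u^\top Qu+sv+\frac k2v^2+\lambda\sum_i\Big(\frac{U_i+D_i}2u_i^2-(U_i-D_i)u_i\Big)
\end{equation}
All the summaries that we meet will lie in the following convex set:
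\begin{equation}
\mathcal P:=\{|s|\le5,\ 0\le k\le8/r,\ U_i+D_i\ge0,\ -\lambda^{-2}\le U_i,D_i\le2000\}
\end{equation}

Let $m$ be the mean of $q$ and $\bar v:=\sum_im_i$. On $\mathcal P$, the $i$-th tube term of $E$ is a non-negative quadratic vanishing at some point of $[-1,1]$, plus an affine term of slope at most $2/\lambda$. Comparing $E(m)$ with the value of $E$ at the vector of these points shows that $m$ is bounded uniformly in $\lambda$. The covariance of $q$ is at most $(\lambda Q)^{-1}$.

Let $V_i$ and $\alpha_i^\pm$ be the quantities in (\ref{forces}) for the cavity of tube $i$. In a line block, $V''=p/2+k$ and $\alpha^\pm=\mp s-k-p/2$. In the planar block, $3/2\le V_i''\le2+k$. Writing $j$ for the index other than $i$, the conditional mean of $u_j$ given $u_i=x$ is:
\begin{equation}\label{mu}
\mu_j(x)=\frac{(1-k)x-s+\lambda(U_j-D_j)}{2+k+\lambda(U_j+D_j)}
\end{equation}
Differentiating (\ref{energy}) with tube $i$ deleted then gives:
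\begin{equation}\label{alpha}
\alpha_i^+=-s-2-k+(1-k)\mu_j(1),\qquad\alpha_i^-=s-2-k-(1-k)\mu_j(-1)
\end{equation}
For $\lambda\ge2$ we have $|\mu_j(\pm1)|\le7/2$ on $\mathcal P$. So in both types of block $\alpha_i^\pm\le40$, and $(V_i'(0),V_i'')$ ranges over a compact subset of $\mathbb{R}\times(0,\infty)$ that does not depend on $\lambda$.

From now on, the block is fixed first, then $\lambda$ is taken large, and then $C$ and $N$ are taken large depending on $\lambda$. We write $o(1)$ for a quantity that can be made arbitrarily small in this way, uniformly over the configurations concerned.

\begin{lemma}[Tube Targets]\label{lem:tube}
If $z\in\mathcal P$, then $-\lambda^{-2}\le\hat U_i,\hat D_i\le2000$ and:
\begin{equation}
\hat U_i=(\alpha_i^+)_+^2+o(1),\qquad\hat D_i=(\alpha_i^-)_+^2+o(1)
\end{equation}
\end{lemma}

Each hinge is weak, so together the hinges return the second-order Taylor expansion of $\psi$ at the current mean. This is a version of the Newton limit in \cite{DB18}.

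\begin{lemma}[Hinge Targets]\label{lem:hinge}
For each $\lambda$ there is a constant $\Gamma$ with the following property. Call a configuration \emph{regular} if $z\in\mathcal P$ and every hinge has $0\le\tau_\ell\le\Gamma/N$ and $|\nu_\ell|\le\Gamma/N$. In a regular configuration the hinge targets obey the same bounds, and:
\begin{equation}\label{single-hinge}
\frac N\lambda(\hat\tau_\ell,\hat\nu_\ell)=\big(\mathbb{E}_q[h_\ell''(v)],\ \bar v\,\mathbb{E}_q[h_\ell''(v)]-\mathbb{E}_q[h_\ell'(v)]\big)+o(1)
\end{equation}
where $\mathbb{E}_q[h_\ell''(v)]$ means $2H$ times the density of $v$ at $b_\ell$. If all these targets are computed from the same regular configuration, then:
\begin{equation}\label{all-hinges}
\hat s=\psi'(\bar v)-\bar v\psi''(\bar v)+o(1),\qquad\hat k=\psi''(\bar v)+o(1)
\end{equation}
\end{lemma}

By the two lemmas and (\ref{psi}), the map from a configuration to its targets sends the compact convex set of regular configurations into itself. Therefore parallel sweeps preserve regularity, and every block has a fixed point by Brouwer's theorem.

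Finally, let $\xi_i:=(U_i-D_i)/(U_i+D_i)$ be the centre of the site of tube $i$. When $U_i+D_i$ is bounded below by a positive constant, this site pins its coordinate, and $m_i$ and $\mu_i(\pm1)$ equal $\xi_i+o(1)$. For the planar block, put $g:=H-s$ and $\bar g:=H+s$. When both coordinates are pinned, (\ref{alpha}) becomes $\alpha_i^\pm=A_i^\pm+o(1)$, where:
\begin{equation}\label{A}
A_i^+:=g-4-\theta-(1-\xi_j)-k(1+\xi_j),\qquad A_i^-:=\theta-g+(1-k)(1-\xi_j)
\end{equation}
The \emph{mirror} map sends $s$ to $-s$ and exchanges each $U_i$ with $D_i$. Our estimates for $\hat z$ are invariant under it. We write $\overline{\mathcal X}$ for the mirror image of a set $\mathcal X$.

\subsection{Parallel Sweeps}

The planar block oscillates for the following reason. Suppose both tubes hold their coordinates at $+1$. The hinges then see only the linear part of $\psi$, so $g$ and $k$ decay. By (\ref{A}), neither tube becomes a support vector on its lower edge until $g$ is of order $\theta$, and by then the weights $U_i$ have decayed to order $\theta$ as well. Once one tube starts to move down, it increases the dual variable of the other. With so little old weight to overcome, both reach $-1$ before the hinges can stop them, and the mirror image of the process begins. Shorter steps slow down all of these events equally, and so do not change the outcome.

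\begin{theorem}[Parallel Sweeps, Arbitrary Steps]\label{thm:parallel}
For the planar block, with $\lambda$ large and then $C$ and $N$ large, every run with parallel sweeps misses, whatever the sequence $\delta_t\in(0,1]$.
\end{theorem}

The proof exhibits a union of four polytopes that contains the initial summary and no fixed point. It also contains the whole segment from each reachable summary to its target. The step sizes may therefore be chosen with full knowledge of the model and of the run.

\subsection{Small Steps}

In a general sweep the two tubes no longer have equal parameters. When the steps are small, we compare the run with the following differential equation:
\begin{equation}\label{ode}
\dot z=T(z)-z,\qquad T(z):=\Big(\psi'(\xi)-\xi\psi''(\xi),\ \psi''(\xi),\ \big((A_i^+)_+^2,(A_i^-)_+^2\big)_{i=1,2}\Big)
\end{equation}
where $\xi:=\xi_1+\xi_2$. Let $\mathcal P_0:=\{|s|\le H,\ 0\le k\le2H,\ 0\le U_i,D_i\le2000\}$. Where both sums $U_i+D_i$ are positive, $T$ is locally Lipschitz and maps $\mathcal P_0$ into $\mathcal P_0$. These sums decay no faster than $e^{-t}$, so solutions started there exist for all time and stay in $\mathcal P_0$. The following set describes tubes that have just jumped to their upper edges:
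\begin{equation}
\mathcal S:=\{z\in\mathcal P_0:\ |s+3|\le\theta^{1/4},\ k\le\theta^{1/4},\ \theta^{3/4}\le U_i\le\theta^{1/4},\ D_i\le\theta\}
\end{equation}

\begin{lemma}[Half Cycle]\label{lem:cycle}
There are $L<\infty$ and $\eta>0$ such that every solution of (\ref{ode}) started in $\mathcal S$ reaches, at some time in $[1,L]$, a point whose $\eta$-neighbourhood in $\mathcal P_0$ lies in $\overline{\mathcal S}$.
\end{lemma}

\begin{theorem}[Arbitrary Sweeps, Small Steps]\label{thm:small}
For the planar block with $\lambda$ large, there is a $\delta_*>0$ such that, for all large $C$ and $N$, every run with all $\delta_t\le\delta_*$ misses. The batches and their order may change from sweep to sweep.
\end{theorem}

\subsection{Constant Steps}

It remains to treat sequential sweeps whose step size is constant but not small. For these a cycle of length two suffices, although the block now depends on the step size.

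\begin{theorem}[Sequential Sweeps, Constant Steps]\label{thm:constant}
Every $\delta_\circ\in(0,1]$ has a relatively open neighbourhood $I\subseteq(0,1]$ with the following property. For the line block with $p=\delta_\circ/(2-\delta_\circ)$, with $\lambda$ large and then $C$ and $N$ large, the run with sequential sweeps in the listed order misses for every constant step size $\delta\in I$.
\end{theorem}

\subsection{A Single Data Set}

\begin{theorem}[Failure at Every Step Size]\label{thm:main}
There are a model (\ref{posterior}) with the SVR loss (\ref{loss}) and a number $\delta_*>0$ such that EP has a fixed point, but every run of the following kinds misses:
\begin{enumerate}
\item runs with parallel sweeps and arbitrary step sizes $\delta_t\in(0,1]$;
\item runs with arbitrary sweeps and arbitrary step sizes $\delta_t\in(0,\delta_*]$;
\item runs with sequential sweeps in the order $1,\ldots,n$ and any constant step size $\delta\in(0,1]$.
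\end{enumerate}
None of these runs converges if $\sum_t\delta_t=\infty$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\lambda$ for the planar block so that Theorems~\ref{thm:parallel} and~\ref{thm:small} apply. This fixes $\delta_*$, independently of $C$ and $N$. Cover the compact interval $[\delta_*,1]$ by finitely many neighbourhoods from Theorem~\ref{thm:constant}, and take the corresponding line blocks, each with its own $\lambda$. Choose $C$ and $N$ large enough for all these blocks, and form their product.

A configuration of the product is a fixed point exactly when its restriction to every block is one. So a fixed point exists, and a run misses as soon as it misses on one block. The planar block covers the first two kinds of run, and the third when $\delta\le\delta_*$. A line block covers each remaining $\delta$.
\end{proof}

The kinks of the loss are not the cause of the failure. The proofs use the likelihood only through $\hat\tau\ge0$ and the estimates of Lemmas~\ref{lem:tube} and~\ref{lem:hinge}, which concern a compact set of cavities and hold with room to spare. So Theorem~\ref{thm:main} also holds for every convex loss that is uniformly close enough to (\ref{loss}), such as its convolution with a narrow Gaussian.

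\section{Conclusion}\label{conclusion}

We have shown that log-concavity does not guarantee the convergence of EP, even when the damping factor is tuned to the data. Csat\'o's conjecture therefore fails in its damped form, for both the sequential and the parallel algorithm. Table~\ref{summary-table} lists the three results that make up Theorem~\ref{thm:main}. None of them depends on whether the fixed point is unique, which is a separate conjecture of Dehaene and Barthelm\'e \cite{DB15}.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Sweeps} & \textbf{Step Sizes} & \textbf{Block} & \textbf{Obstruction}\\
\hline
Parallel & Any sequence in $(0,1]$ & Planar & Invariant union of polytopes\\
\hline
Any batches, any order & Any sequence in $(0,\delta_*]$ & Planar & Oscillation of the limiting flow\\
\hline
Sequential, listed order & Any constant in $[\delta_*,1]$ & Line & Cycle of length two\\
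\hline
\end{tabular}
\caption{Runs of EP that miss every fixed point of one Bayesian SVR problem.}
\label{summary-table}
\end{table}

The example is a worst case, and we have not tried to make its constants moderate. It does not cover sequential sweeps with large and varying steps, step sizes that differ between sites, damping of the moments in place of the natural parameters, or fractional updates. It also uses a loss with two separated edges, so it makes no claim about the probit or logistic likelihoods. A convergence theorem for damped EP in the settings above must rely on more than log-concavity.

\section{Appendix}\label{appendix}

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
At fixed $\lambda$, the tube factor tends boundedly to the indicator of $[-1,1]$ as $C\to\infty$. The targets then converge uniformly over the compact set of cavities. It is therefore enough to prove, for the indicator, that $\hat U,\hat D\ge0$ and that the stated limits hold uniformly as $\lambda\to\infty$. The upper bound then follows from $\alpha^\pm\le40$.

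Let $\pi\propto e^{-\lambda V}$ be the tilted density on $[-1,1]$, and let $\pi_\pm:=\pi(\pm1)$. Integrating $\pi'=-\lambda V'\pi$ against $u-\hat m$ and against $1$ gives:
\begin{equation}
\hat\tau=\frac{(1-\hat m)\pi_++(1+\hat m)\pi_-}{\hat\sigma^2},\qquad\hat\nu=\hat\tau\hat m+\pi_--\pi_+
\end{equation}
Since $\hat\sigma^2\le1-\hat m^2$, we get $\hat\tau-\hat\nu\ge\pi_-\big((1-\hat m^2)/\hat\sigma^2-1\big)\ge0$. Symmetrically, $\hat\tau+\hat\nu\ge0$. Hence $\hat U,\hat D\ge0$.

By (\ref{target}) and (\ref{summary}), we also have:
\begin{equation}
\hat U+\hat D=\frac1{\lambda^2\hat\sigma^2}+O(1/\lambda),\qquad\hat U-\hat D=\frac{\hat m}{\lambda^2\hat\sigma^2}+O(1/\lambda)
\end{equation}
By compactness, it suffices to find the limits along sequences with $\lambda\to\infty$ on which $(V'(0),V'')$ converges. Suppose first that $\alpha^+\to\alpha>0$. The variable $x=\lambda(1-u)$ has density proportional to $\exp(-\alpha^+x-V''x^2/(2\lambda))$ on $[0,2\lambda]$. By dominated convergence, its moments tend to those of the exponential law with rate $\alpha$. So $\lambda^2\hat\sigma^2\to\alpha^{-2}$ and $\hat m\to1$, as required. The case where $\alpha^-$ has a positive limit is symmetric.

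In the remaining case, the minimiser $u_0$ of $V$ on $[-1,1]$ satisfies $V'(u_0)\to0$. Hence $\lambda V(u_0+x/\lambda)-\lambda V(u_0)\to0$ uniformly for bounded $x$. The density of $\lambda u$ is thus asymptotic to its maximum on arbitrarily long intervals, so this maximum tends to zero. It follows that $\lambda^2\hat\sigma^2\to\infty$, and both targets tend to zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hinge}]
Fix $\lambda$. For $z\in\mathcal P$, the mean and variance of $v$ under $q$ range over a compact subset of $\mathbb{R}\times(0,\infty)$. The entries of the main term in (\ref{single-hinge}) are therefore bounded by some $B$, and we take $\Gamma:=\lambda(B+1)$. In a regular configuration, the parameters of the cavity $N(c,\sigma^2)$ of a hinge differ from those of the marginal of $v$ by $O(1/N)$.

The hinge factor is $\exp(-\lambda\tilde h/N)$, where $0\le\tilde h(v)\le2H|v-b_\ell|$ and $\tilde h=h_\ell$ within distance $2/\rho$ of $b_\ell$. This distance tends to infinity with $N$, uniformly in $C\ge1$. We expand the exponential to first order and apply the Gaussian identities $\operatorname{Cov}(v,h)=\sigma^2\mathbb{E}[h']$ and $\operatorname{Cov}((v-c)^2,h)=\sigma^4\mathbb{E}[h'']$ under the cavity. This gives, uniformly:
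\begin{equation}
\hat m=c-\frac{\lambda\sigma^2}N\mathbb{E}[h_\ell']+o(1/N),\qquad
\hat\sigma^2=\sigma^2-\frac{\lambda\sigma^4}N\mathbb{E}[h_\ell'']+o(1/N)
\end{equation}
Substituting into (\ref{target}), and replacing the cavity by the marginal, proves (\ref{single-hinge}) and hence the bounds on the targets.

The averages of (\ref{single-hinge}) over $\ell$ are Riemann sums. As $N\to\infty$ they give $\hat k\to\mathbb{E}_q[\psi''(v)]$ and $\hat s\to\mathbb{E}_q[\psi'(v)]-\bar v\,\mathbb{E}_q[\psi''(v)]$, uniformly. The functions $\psi'$ and $\psi''$ are Lipschitz, $\bar v$ is bounded, and $v$ has variance $O(1/\lambda)$. This proves (\ref{all-hinges}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
The configurations of the run are regular. By symmetry the two tubes always have the same parameters, so we drop their index from $U$, $D$, $m$, $\mu$ and $\alpha^\pm$. The bound $|s|\le H+\theta/2$ holds initially and for all targets, so it holds throughout. In this proof we consider only configurations with these three properties, all of which pass to limit points. In particular $g\ge-\theta/2$.

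Put $\Lambda:=2\cdot10^5$. Let $\mathcal H$ be the set of summaries that satisfy $U\ge10\theta$ and:
\begin{equation}\label{hold}
D\le4\theta(g+\theta),\qquad D\le U/10+4\theta^2,\qquad g+k\le\Lambda U+\theta
\end{equation}
Let $\mathcal T$ be the set of summaries that satisfy $D\le10^{-4}$ and:
\begin{equation}\label{transit}
U\le4\theta(\bar g+\theta),\qquad g+k\le400D+1/100
\end{equation}
The initial summary has $\bar g=k=U=D=0$, so it lies in $\overline{\mathcal T}$. We show that a sweep maps $\mathcal H$ into $\mathcal H\cup\mathcal T$, and $\mathcal T$ into $\mathcal T\cup\overline{\mathcal H}$. The mirror statements have the same proofs. A sweep replaces $z$ by a convex combination of $z$ and $\hat z$, so it preserves every linear inequality that both of them satisfy.

\emph{A sweep from $\mathcal H$.} Both coordinates are pinned, and the second inequality of (\ref{hold}) gives $\xi_1\ge4/5$. Hence $\bar v>1$, and (\ref{psi}) and (\ref{all-hinges}) give $\hat g=o(1)$ and $\hat k=o(1)$. By (\ref{A}) and the first inequality of (\ref{hold}):
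\begin{equation}
\alpha^-\le\theta-g+\frac{2(D)_+}U+o(1)\le\theta-g+\frac45(g+\theta)+o(1)\le1.9\,\theta+o(1)
\end{equation}
Lemma~\ref{lem:tube} now gives $\hat D\le3.7\,\theta^2$ and $\hat U\ge-\lambda^{-2}$. So $\hat z$ satisfies (\ref{hold}), and therefore the new summary does too.

If the new summary has $U\ge10\theta$, it lies in $\mathcal H$. Otherwise (\ref{hold}) gives $D\le\theta+4\theta^2<10^{-4}$ and $g+k\le10\Lambda\theta+\theta<0.003$. Then $\bar g>5$, so $U<10\theta<4\theta\bar g$, and the new summary lies in $\mathcal T$.

\emph{A sweep from $\mathcal T$.} Here the coordinates need not be pinned, so we use the exact formula (\ref{alpha}). We have $g+k\le1/20$, and hence $s\ge2.95$ and $k<1$. As $|\mu(1)|\le7/2$, we get $\alpha^+<0$ and so $\hat U=o(1)$. Since $H+\hat s\ge-o(1)$, the target satisfies the first inequality of (\ref{transit}). For the second inequality there are two cases.
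\begin{itemize}
\item If $m\ge3/4$, then $\bar v>1$. So $\hat g+\hat k=o(1)$, while $\hat D\ge-\lambda^{-2}$.
\item If $m<3/4$, note that $\mu$ is affine with slope in $(0,1)$ and $\mu(m)=m$. So $\mu(-1)$ lies between $m$ and $-1$, and is less than $3/4$. By (\ref{alpha}), $\alpha^-\ge1/4-g-k\ge1/5$. Hence $400\hat D\ge16-o(1)$, while $\hat g+\hat k\le4H+o(1)<13$.
\end{itemize}
In both cases $\hat z$ satisfies (\ref{transit}), and therefore the new summary does too.

If the new summary has $D\le10^{-4}$, it lies in $\mathcal T$. Otherwise it has $D\ge10\theta$, together with $U\le4\theta(\bar g+\theta)\le28\theta\le D/10$ and $\bar g+k\le20\le\Lambda D$. It then lies in $\overline{\mathcal H}$.

\emph{There is no fixed point in these sets.} A fixed point in $\mathcal H$ would have $g=o(1)$ and $k=o(1)$. Then $\alpha^+<0$ by (\ref{A}), so $U=\hat U=o(1)$, contradicting $U\ge10\theta$. A fixed point in $\mathcal T$ with $m<3/4$ would have $D=\hat D\ge1/25-o(1)$, contradicting $D\le10^{-4}$.

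A fixed point in $\mathcal T$ with $m\ge3/4$ would have $g$, $k$ and $U$ all $o(1)$. Formula (\ref{mu}) gives $\mu(-1)\le1$, so $\alpha^-\ge s-3=\theta-o(1)$ and $D\ge\theta^2-o(1)$. The coordinates are then pinned at $-1+o(1)$, contradicting $m\ge3/4$.

The run therefore stays in the closed set $\mathcal H\cup\mathcal T\cup\overline{\mathcal H}\cup\overline{\mathcal T}$, and none of its limit points is a fixed point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
The constants implied by $O(\cdot)$ in this proof are absolute. Let $t_0$ be the first time at which some $A_i^-\ge0$, and let $t_1$ be the first time at which some $\xi_i=3/4$. Initially $1-\xi_i\le2D_i/U_i\le2\theta^{1/4}$. Up to time $t_0$, the quantity $e^tD_i$ is constant and $e^tU_i$ is non-decreasing. So $\xi_i$ is non-decreasing there, and $t_0\le t_1$. Up to time $t_1$ we have $\xi\ge3/2$, and therefore:
\begin{equation}\label{decay}
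g(t)=g(0)e^{-t},\qquad k(t)=k(0)e^{-t},\qquad g(0)=6+O(\theta^{1/4})
\end{equation}
In this period $A_i^-\ge\theta-g$, so $t_0$ is finite. By (\ref{A}), $g(t_0)\le\theta+2\theta^{1/4}<4$.

\emph{The old weights are small at time $t_0$.} While $g\ge4$ we have $A_i^+=g-4+O(\theta^{1/4})$, and whenever $g\le4$ we have $A_i^+<0$. By (\ref{decay}), $\frac d{dt}(U_i/g)=(A_i^+)_+^2/g$. Integrating, we find that from the time when $g=4$ until $t_1$:
\begin{equation}\label{beta}
\frac{U_i}g=\beta+O(\theta^{1/4}),\qquad
\beta:=\int_4^6\frac{(x-4)^2}{x^2}\,dx<\int_4^6\frac{(x-4)^2}{16}\,dx=\frac16
\end{equation}
Up to time $t_0$, the ratio $D_j/g$ is constant and at most $\theta/g(0)$. At time $t_0$ some $A_i^-$ is zero, so:
\begin{equation}
g(t_0)\le\theta+\frac{2D_j}{U_j}\le\theta\Big(1+\frac1{3\beta}+O(\theta^{1/4})\Big)
\end{equation}
With (\ref{beta}), this gives $U_i(t_0)\le\theta(\beta+1/3+O(\theta^{1/4}))\le\theta/2$ for both tubes.

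\emph{The time $t_1$ is bounded.} Once $g\le\theta/2$, and until $t_1$, we have $\dot D_i\ge\theta^2/4-D_i$, whereas $U_i=O(e^{-t})$. Since $D_i\le U_i/7$ up to $t_1$, it follows that $t_1=O(\log(1/\theta))$. Also $t_1\ge1$, because $g(t_0)=O(\theta)$. At time $t_1$ we have $g+k=O(\theta)$ and $D_i\le U_i\le\theta/2$. By symmetry we may assume that $\xi_1(t_1)=3/4$.

\emph{The jump.} Consider the interval $[t_1,t_1+2\sqrt\theta]$. As $\dot s$ and $\dot k$ are bounded, $g+k=O(\sqrt\theta)$ on it. So $A_i^+<0$, the weights $U_i$ decay, and the centres $\xi_i$ are non-increasing. Hence $A_2^-\ge1/4-O(\sqrt\theta)\ge1/5$ throughout the interval. On its second half this gives:
\begin{equation}
D_2\ge\frac{1-e^{-\sqrt\theta}}{25}\ge\frac{\sqrt\theta}{30}>U_2
\end{equation}
So on the second half we have $\xi_2<0$, and $A_1^-\ge1/5$ as well. At the end of the interval:
\begin{equation}
|s-3|+k=O(\sqrt\theta),\qquad\sqrt\theta/30\le D_i=O(\sqrt\theta),\qquad U_i\le\theta/2
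\end{equation}
For small $\theta$, every point of $\mathcal P_0$ within distance $\eta:=\theta/2$ of such a point lies in $\overline{\mathcal S}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $\mathcal A$ be the compact set traced out in time $L+1$ by the solutions of (\ref{ode}) started in $\mathcal S\cup\overline{\mathcal S}$. On it, $U_i+D_i\ge\theta^{3/4}e^{-L-1}$. None of these solutions is constant, by Lemma~\ref{lem:cycle}, so by uniqueness of solutions $\mathcal A$ contains no equilibrium. Choose $c_0>0$ and a compact neighbourhood $\mathcal A'$ of $\mathcal A$ on which $T$ is Lipschitz, $U_i+D_i\ge c_0$ and $|T(z)-z|\ge c_0$. These choices depend only on $\theta$. Let $\zeta>0$ be small compared with $\theta$ and with these quantities. We measure time along the run by the sum of its step sizes.

\emph{One sweep.} Suppose that a sweep with step $\delta\le\delta_*$ begins at a regular configuration whose summary $z$ is within $\zeta$ of $\mathcal P_0$. As long as the configuration stays regular, a tube update moves the summary by $O(\delta)$, and a hinge update moves it by $O(\delta\Gamma/(\lambda N))$. For $\delta_*$ small in terms of $\lambda$ alone, the configuration therefore stays regular during the whole sweep, and its summary stays as close to $z$ as we wish.

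At fixed $\lambda$, the quantities $\alpha_i^\pm$ and the main term of (\ref{single-hinge}) are uniformly continuous on $\mathcal P$, uniformly in the position of the kink. We may thus evaluate them all at $z$, with an arbitrarily small error. Choose $\lambda$ large, then $\delta_*\le\zeta$ small, and then any large $C$ and $N$. By Lemmas~\ref{lem:tube} and~\ref{lem:hinge}, the sweep ends at $(1-\delta)z+\delta z'$, where:
\begin{equation}\label{euler}
\operatorname{dist}(z',\mathcal P_0)\le\zeta,\qquad\text{and}\qquad|z'-T(z)|\le\zeta\ \text{ if }z\in\mathcal A'
\end{equation}
As $\mathcal P_0$ is convex, it follows by induction that every sweep begins at a regular configuration with summary within $\zeta$ of $\mathcal P_0$.

\emph{The start of the run.} Up to time $2\sqrt\theta$ we have $|s+3|+k=O(\sqrt\theta)$ and $U_i\le4000\sqrt\theta$. We claim that every tube target in this period has $\hat U_i\ge1/2$ and $|\hat D_i|\le\zeta$. If the earlier targets do, then $|D_j|\le2\zeta U_j$, so the site of tube $j$ is zero or has $\xi_j\ge1/2$. By (\ref{mu}), $\mu_j(1)$ is a weighted mean of $(1-k-s)/(2+k)=2+O(\sqrt\theta)$ and $\xi_j$, so it is at least $1/2$. Then $\alpha_i^+\ge1$ by (\ref{alpha}), and Lemma~\ref{lem:tube} proves the claim.

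If the run never reaches time $\sqrt\theta$, then $\hat U_i-U_i\ge1/4$ throughout, and it misses. Otherwise, consider the end of the sweep that first reaches this time. There $U_i\ge(1-e^{-\sqrt\theta})/2\ge\sqrt\theta/3$ and $|D_i|\le\zeta$. The nearest point of $\mathcal P_0$ is then in $\mathcal S$, so the summary is within $\zeta$ of $\mathcal S$.

\emph{The rest of the run.} Suppose that a sweep begins within $\zeta$ of a point $z_0\in\mathcal S$. By (\ref{euler}), the run is an Euler scheme for (\ref{ode}) with error at most $\zeta$ in the vector field. By the discrete Gr\"onwall inequality, it stays for time $L+1$ within $O(\zeta+\delta_*)$ of the solution from $z_0$, with a constant depending only on $\theta$. For small $\zeta$ it therefore stays in $\mathcal A'$. Unless its total time runs out first, it also ends a sweep within $\eta/2$ of the point given by Lemma~\ref{lem:cycle}. Being within $\zeta<\eta/2$ of $\mathcal P_0$, it is then within $\zeta$ of $\overline{\mathcal S}$.

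Repeating this argument and its mirror image shows that the run remains in $\mathcal A'$ for ever. Its limit points are regular and have summaries in $\mathcal A'$. At a fixed point we would have $z'=z$ in (\ref{euler}), and so $|T(z)-z|\le\zeta<c_0$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Put $\gamma:=1-\delta$ and $e:=|\delta-\delta_\circ|+o(1)$, and assume that $\delta\ge\delta_\circ/2$. The constants implied by $O(\cdot)$ depend only on $\delta_\circ$. We prove by induction over the updates that the configuration stays regular, and that $(-1)^t\bar v\ge p/2$ at every hinge update of sweep $t$.

At such an update, $\bar v$ is at distance at least $p/4$ from every kink, and $v$ has variance $O(1/\lambda)$. So the right side of (\ref{single-hinge}) is $(0,-h_\ell'(\bar v))+o(1)$. As long as the hypothesis holds, we therefore have $k=o(1)$ and $|s|\le p+2+o(1)$, which preserves regularity. Moreover, the value $s_t$ of $s$ at the start of sweep $t$ satisfies $s_{t+1}=\gamma s_t+\delta((-1)^t+o(1))$. Since $(1+p)\delta_\circ=2p$, this can be written as:
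\begin{equation}
s_{t+1}+(-1)^{t+1}p=\gamma\big(s_t+(-1)^tp\big)+(-1)^t(1+p)(\delta-\delta_\circ)+\delta\cdot o(1)
\end{equation}
As $s_0=-p$, we obtain $s_t=-(-1)^tp+O(e)$, uniformly in $t$.

The tube is updated first in each sweep, and it has $\alpha^\pm=\mp s_t-k-p/2$. By Lemma~\ref{lem:tube}, its target $(\hat U,\hat D)$ is $(p^2/4,0)+O(e)$ for even $t$ and $(0,p^2/4)+O(e)$ for odd $t$. After its update in sweep $t$, we therefore have:
\begin{equation}
U+D=\frac{p^2}4\big(1-\gamma^{t+1}\big)+O(e),\qquad
(-1)^t(U-D)=\frac{p^2}4\cdot\frac\delta{2-\delta}\big(1-(-\gamma)^{t+1}\big)+O(e)
\end{equation}
Now $1-(-\gamma)^{t+1}\ge1-\gamma^{t+1}\ge\delta$. So if $I$ is a small enough neighbourhood of $\delta_\circ$, the coordinate is pinned and $(-1)^t\xi_1\ge p-O(e)\ge3p/4$. Hence $(-1)^t\bar v\ge p/2$ during the hinge updates of this sweep, which completes the induction.

It follows that $|s_{t+1}-s_t|\ge p$ for every $t$. A sweep is a continuous map that leaves fixed points unchanged, so no limit point of the run is a fixed point.
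\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 1976.

\bibitem{DB15} G. Dehaene and S. Barthelm\'e. Bounding errors of expectation-propagation. In \emph{Advances in Neural Information Processing Systems}, 2015. arXiv:1601.02387.

\bibitem{DB18} G. Dehaene and S. Barthelm\'e. Expectation propagation in the large data limit. \emph{Journal of the Royal Statistical Society, Series B}, 80, 2018. arXiv:1503.08060.

\bibitem{HZ} T. Heskes and O. Zoeter. Expectation propagation for approximate inference in dynamic Bayesian networks. In \emph{Uncertainty in Artificial Intelligence}, 2002.

\bibitem{JVV} P. Jyl\"anki, J. Vanhatalo and A. Vehtari. Robust Gaussian process regression with a Student-$t$ likelihood. \emph{Journal of Machine Learning Research}, 12, 2011.

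\bibitem{Minka} T. Minka. Expectation propagation for approximate Bayesian inference. In \emph{Uncertainty in Artificial Intelligence}, 2001. arXiv:1301.2294.

\bibitem{ML} T. Minka and J. Lafferty. Expectation-propagation for the generative aspect model. In \emph{Uncertainty in Artificial Intelligence}, 2002.

\bibitem{OW00} M. Opper and O. Winther. Gaussian processes for classification: mean-field algorithms. \emph{Neural Computation}, 12, 2000.

\bibitem{OW05} M. Opper and O. Winther. Expectation consistent approximate inference. \emph{Journal of Machine Learning Research}, 6, 2005.

\bibitem{RW} C. E. Rasmussen and C. K. I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem{SN} M. Seeger and H. Nickisch. Fast convergent algorithms for expectation propagation approximate Bayesian inference. In \emph{Artificial Intelligence and Statistics}, 2011. arXiv:1012.3584.

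\bibitem{Silajev} I. Silajev. Support vector machines directly minimise KL divergence. arXiv preprint, November 2026.

\bibitem{Vehtari} A. Vehtari, A. Gelman, T. Sivula, P. Jyl\"anki, D. Tran, S. Sahai, P. Blomstedt, J. P. Cunningham, D. Schiminovich and C. P. Robert. Expectation propagation as a way of life: a framework for Bayesian inference on partitioned data. \emph{Journal of Machine Learning Research}, 21, 2020.

\end{thebibliography}

\end{document}
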